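# Efficient Markets for Screening When Cost Is Unknown: A Spectral Test and the Revealed Welfare Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions of buyer types are Pareto efficient under monopoly screening for some convex cost of quality. Quality is bounded, the type-dependent component of cost is held fixed, and the seller breaks ties in favor of buyers. For a market with an atom at the highest feasible type, exactly one alternative holds: it is efficient for some cost function, or a single other market Pareto dominates it for every cost function. The first holds precisely when the market is regular, its virtual values are nonnegative, and an explicit integral operator has spectral radius at most one. Markets without such an atom are never efficient, and we determine which of them admit a common improvement. Every nondegenerate regular market with nonnegative virtual values and a top atom is uniquely optimal for some cost function and some, possibly negative, weight on profit. If its virtual values are continuous and the minimum-type constraint is slack, the market identifies that weight and, up to scale, the seller's supply curve on the range of virtual values.

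## 1 Introduction

Whether a population of buyers is well suited to a screening monopolist depends on the monopolist's costs. Kyriazis (2026) treats the distribution of types, or market composition, as a choice variable. For a given cost of quality, he finds the markets that generate Pareto efficient pairs of consumer surplus and profit. Applying his characterization requires the whole cost function, which a platform or regulator that shapes demand may not know. We therefore start from the market. Is there any cost function for which it is efficient? If there is none, can it be improved without learning the cost?

These are different questions. If a market is never efficient, then for each cost function some market is better, but that market could depend on the cost. A change that creates rents on cheap units of quality may destroy them on expensive ones.

We work in Kyriazis's model. We hold fixed the type-dependent component of cost, which is zero under private values, and allow any convex cost of quality on a bounded range.

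Our first main result is that the two questions have the same answer for every market with an atom at the highest feasible type. Either the market is efficient for some cost function, or one market gives weakly higher consumer surplus and strictly higher profit for all of them. Irregular markets and markets with negative virtual values fall in the second case. For the rest, the case is decided by whether a number $\rho(G)$ exceeds one. This number is the spectral radius of a positive operator built from the inverse hazard rate. When it exceeds one, an eigenfunction describes a reform that raises both payoffs by at least a fixed percentage, whatever the cost. Markets without a top atom are never efficient, and we also determine which of them admit a common improvement.

Our second main result inverts the design problem. Take any nondegenerate regular market with nonnegative virtual values and a top atom. We construct a cost function and a weight on profit for which it is the unique optimum. The weight is nonnegative exactly when $\rho(G)\le1$. If virtual values are continuous and the minimum-type constraint is slack, no other weight rationalizes the market, and the seller's quality schedule is determined up to scale. One distribution of buyers then reveals both the objective of whoever shaped the market and the technology of whoever screens it.

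The test has simple implications. Every market with a bounded density admits a common improvement. Under private values, so does every market whose demand is convex on a price range over which sales fall by a factor greater than $e^{\pi/2}\approx4.81$. In the other direction, a regular market with nonnegative virtual values is efficient for some cost whenever its top atom is at least $1/e$.

### 1.1 Related literature

The closest paper is Kyriazis (2026), which builds on Mussa and Rosen (1978). For a smooth, strictly convex cost, it shows that consumer-oriented optima serve all buyers, separate types, and have a top atom. Under a curvature condition, it computes these optima from the cost and the welfare weight. We use its payoff formulas and its regularization. We add a necessary and sufficient condition on the market alone, improvements that do not depend on the cost of quality, and the inverse of its solution map. No curvature condition is needed.

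Condorelli and Szentes (2020) find the buyer-optimal distribution for one good of known cost, and Tekdir (2026) describes the corresponding surplus set when segmentation is allowed. Bergemann, Heumann, and Wang (2026) determine when a given market can be segmented to the benefit of consumers, and their answer depends on the elasticity of supply. Each of these papers fixes the technology.

Our questions have counterparts in public finance, where one tests a tax schedule for Pareto efficiency (Werning, 2007; Bierbrauer, Boyer, and Hansen, 2023) or recovers the welfare weights behind it (Bourguignon and Spadaro, 2012). Theorem 1 also resembles the equivalence between dominated strategies and strategies that are never best responses (Pearce, 1984). That equivalence does not apply directly, because we have two payoffs and require domination by a single market rather than by a lottery. The view of quality as a stack of upgrades follows Johnson and Myatt (2003), and the use of pass-through to describe demand follows Weyl and Fabinger (2013). Our mathematical tools are classical: Perron–Frobenius theory, a Sturm-type criterion, and a dynamic-programming verification argument.

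## 2 Model

### 2.1 Preferences and technologies

Types lie in $[\underline\theta,\bar\theta]$, where $0\le\underline\theta<\bar\theta$. A buyer of type $\theta$ who pays $p$ for quality $x$ obtains $\theta x-p$, and her outside option is zero. The seller obtains $p-m(\theta)x-C(x)$. Write $\nu(\theta)=\theta-m(\theta)$ for net value and $\bar\nu=\nu(\bar\theta)$. The function $m$ is fixed throughout.

**Assumption 1.** *The function $m$ is twice continuously differentiable on $[0,\bar\theta]$, with $m(0)=0$ and $0\le m'\le1-r$ for some $r\in(0,1]$.*

Private values correspond to $m\equiv0$ and $r=1$.

A *technology* is a continuous, convex, nondecreasing function $C:[0,\bar x]\to\mathbb R_+$ with $C(0)=0$, whose right derivative is below $\bar\nu$ on $[0,\bar x)$. The bound $\bar x\in(0,\infty)$ is part of the technology. A technology is *smooth* if it is $C^1$ on $[0,\bar x]$ and $C^2$ on $(0,\bar x]$, with $C'(0)=0$, $C''>0$, and $C'(\bar x)=\bar\nu$. Smooth technologies are those considered by Kyriazis (2026).

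Let $\pi(z)=\max_x\{zx-C(x)\}$, and let the *supply curve* $q(z)$ be the largest maximizer. Then $q$ is nondecreasing and right-continuous, vanishes for $z<0$, and satisfies $q(\bar\nu-)=q(\bar\nu)=\bar x>0$. Moreover, $\pi(z)=\int_0^zq$. Conversely, every bounded function with these properties is the supply curve of a technology, obtained by integrating its generalized inverse.

### 2.2 Screening a given market

A *market* is a distribution $G$ on $[\underline\theta,\bar\theta]$, with right-continuous quantile $Q$. The seller knows $G$ and her technology and offers a profit-maximizing menu. Among such menus she selects one that is best for buyers. Put
$$\widehat R_G(u)=(1-u)Q(u)-\int_u^1m(Q(s))\,ds,$$
and let $R_G$ be its least concave majorant. The market is *regular* if $R_G=\widehat R_G$. Its ironed virtual value $\phi_G$ is minus the right derivative of $R_G$. We have $\phi_G\le\nu(Q)$ almost everywhere, and
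$$\mathrm{CS}(G)=\int_0^1[\nu(Q)-\phi_G]\,q(\phi_G)\,du,\qquad \Pi(G)=\int_0^1\pi(\phi_G)\,du.\tag{1}$$

These facts are Lemma A.1 and Proposition A.2 of Kyriazis (2026), whose proof extends to all technologies. Without using smoothness, it bounds the profit from an implementable allocation $x$ by $\int[\phi_Gx-C(x)]\,du$ and shows that $q(\phi_G)$ attains the bound. Every optimal allocation therefore maximizes this integrand almost everywhere, is at most $q(\phi_G)$, and leaves buyers $\int[\nu(Q)-\phi_G]x\,du$. Our tie-breaking rule gives (1).

**Definition 1.** A market $G$ is *efficient for a technology* if, under that technology, no market weakly raises both payoffs and strictly raises one. It is *uniformly dominated* if there is a market $G'$ such that $\mathrm{CS}(G')\ge\mathrm{CS}(G)$ and $\Pi(G')>\Pi(G)$ under every technology. Otherwise it is *undominated*.

Both payoffs are linear in $q$, and every supply curve is a positive mixture of the curves $\mathbf 1_{\{z\ge c\}}$, $c\in[0,\bar\nu)$. Uniform domination therefore amounts to domination in the sale of a single good at every unit cost $c$.

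### 2.3 Regular markets in log ranks

We index buyers by the log rank $t=-\log(1-u)$. A *profile* is a nondecreasing, right-continuous function $\phi:[0,\infty)\to[0,\bar\nu]$. We use two further results of Kyriazis (2026, Appendix A.1), neither of which involves $C$.

**(R1)** Every profile is the virtual value of a unique regular distribution on $[0,\bar\theta]$. Its type path is nondecreasing and is the unique solution with values in $[0,\bar\theta]$ of
$$e^{-t}\theta(t)=\int_t^\infty e^{-s}[\phi(s)+m(\theta(s))]\,ds.$$
The type $\theta(t)$ depends only on the restriction of $\phi$ to $[t,\infty)$, and it weakly rises when $\phi$ rises pointwise.

**(R2)** For any market $G$, the type path of the profile $\max\{\phi_G,0\}$ lies weakly above the quantile of $G$.

We call the distribution in (R2) the *regularization* of $G$. It is feasible, and by (1) it gives the same profit and weakly higher consumer surplus under every technology.

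For a profile $\phi$, write $y(t)=\nu(\theta(t))$ and $g(t)=y(t)-\phi(t)$. Along the path, $m'$ and $\nu'$ are evaluated at $\theta(t)$. Differentiating (R1) gives
$$\theta'=g\quad\text{almost everywhere},\tag{2}$$
so $g$ is the inverse hazard rate. With $t_z=\inf\{t\ge0:\phi(t)\ge z\}$, the payoffs are
$$\mathrm{CS}=\int_0^\infty e^{-t}g\,q(\phi)\,dt,\qquad \Pi=\int_0^\infty e^{-t}\pi(\phi)\,dt=\int_0^{\bar\nu}e^{-t_z}q(z)\,dz.\tag{3}$$
Finally, put $E(t)=\exp(-\int_0^t\nu')$ and $\sigma=gE$. Since $dg=\nu'g\,dt-d\phi$ and $E\to0$,
$$d\sigma=-E\,d\phi,\qquad \sigma(t)=\int_{(t,\infty)}E\,d\phi.\tag{4}$$
Under private values, $\sigma(t)$ is the monopoly profit from a single good with unit cost $\phi(t)$.

## 3 Efficient Markets and Uniform Improvements

Call a market *admissible* if it is regular, its virtual values are nonnegative, and $\phi(t)\to\bar\nu$. By (4), $g\to0$ for every profile, so the last condition says that the support reaches $\bar\theta$. For an admissible market, let
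$$T=\inf\{t:\phi(t)=\bar\nu\}\in[0,\infty].$$
On $[0,T)$, the function $\sigma$ is positive and nonincreasing, and $g\ge\sigma$. Hence $\theta$ is strictly increasing there, and the mass at $\bar\theta$ is $e^{-T}$.

For $\alpha>0$ and finite $\tau\in(0,T]$, define an operator on $L^2(0,\tau)$ by
$$(K_{\alpha,\tau}b)(t)=m'\int_0^tb(s)\,ds+\frac{\nu'}{\alpha}\int_0^\tau\min\Big\{1,\frac{\sigma(s)}{\sigma(t)}\Big\}^{\alpha}b(s)\,ds.\tag{5}$$
Let $\rho_{\alpha,\tau}$ be its spectral radius. The *index* of the market is
$$\rho(G)=\sup_{0<\tau<T}\rho_{1,\tau},$$
with $\rho(G)=0$ if $T=0$. It does not depend on the technology.

**Theorem 1 (Efficiency or uniform improvement).** *Maintain Assumption 1, and let $G$ be any market.*

*(i) $G$ is efficient for some technology if and only if it is admissible, has an atom at $\bar\theta$, and satisfies $\rho(G)\le1$.*

*(ii) $G$ is undominated if and only if it is admissible and satisfies $\rho(G)\le1$. Thus a market with an atom at $\bar\theta$ is either efficient for some technology or uniformly dominated.*

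*(iii) If $G$ is admissible and $\rho(G)>1$, there are $\delta>0$ and a market $G'$ that first-order stochastically dominates $G$ such that, under every technology,*
$$\mathrm{CS}(G')\ge(1+\delta)\mathrm{CS}(G),\qquad\Pi(G')\ge(1+\delta)\Pi(G).$$

### 3.1 Proof outline and discussion

**Why an eigenvalue appears.** Consider thinning the buyers at log rank $t$ in proportion to $v(t)\ge0$ and spreading the released mass over higher virtual values. Profit rises under every technology. By (3), consumer surplus is a sum of rent flows $e^{-t}g\,dt$ weighted by unknown qualities. The proportional change in the flow at $t$ is, to first order,
$$\int_0^tv(s)\,ds+\nu'\int_t^\tau\frac{\sigma(s)}{\sigma(t)}v(s)\,ds-v(t)=(K_{1,\tau}v-v)(t).\tag{6}$$
The first term is mass received from lower ranks. The second is the rise in the inverse hazard rate at $t$ caused by thinning at higher ranks. The third is the mass removed. If $\rho_{1,\tau}>1$, the positive eigenfunction makes (6) positive at every rank, and the unknown qualities no longer matter.

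**Why no other reform works.** The preceding argument considers only small changes of one kind. When $\rho(G)\le1$ and there is a top atom, we construct a technology under which $G$ is a global optimum for a nonnegative profit weight. This is the subject of the next section.

**The role of the top atom.** If a market has no top atom, moving a sufficiently thin upper tail to $\bar\theta$ helps both sides. How thin the tail must be depends on the technology. This accounts for the difference between (i) and (ii), and Section 5 shows that the difference is real.

### 3.2 Computing the test

Applying the test does not require solving an eigenvalue problem. Let $(B,N)$ solve the linear system
$$B'=B+\nu'\frac N\sigma,\qquad N'=-\sigma B',\qquad B(0)=0,\quad N(0)=\sigma(0).\tag{7}$$
Lemma A.2 shows that $\rho(G)\le1$ if and only if $N>0$ on $[0,T)$.

## 4 The Revealed Weight and Technology

Let $G$ be admissible with $0<T<\infty$. By Lemma A.1, there is a unique $\alpha(G)>0$ such that $\rho_{\alpha(G),T}=1$. Let $b$ be the associated positive eigenfunction, which is unique up to scale. Put $\beta(G)=1-\alpha(G)$ and $P(z)=\int_z^{\bar\nu}E(t_w)\,dw$. Define
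$$q_G(z)=\frac1{\alpha(G)}\int_0^T\min\Big\{1,\frac{\sigma(s)}{P(z)}\Big\}^{\alpha(G)}b(s)\,ds,\qquad\phi(0)\le z<\bar\nu,\tag{8}$$
with $q_G=0$ below $\phi(0)$ and $q_G(\bar\nu)=q_G(\bar\nu-)$.

**Theorem 2 (Rationalization and identification).** *Maintain Assumption 1. Let $G\ne\delta_{\bar\theta}$ be admissible and have an atom at $\bar\theta$.*

*(i) The function $q_G$ is the supply curve of a technology under which $G$ is the unique maximizer of $\mathrm{CS}+\beta(G)\Pi$ among all markets. Moreover, $\beta(G)\ge0$ if and only if $\rho(G)\le1$.*

*(ii) Suppose also that $\phi$ is continuous on $[0,\infty)$ and $\theta(0)>\underline\theta$. If $G$ maximizes $\mathrm{CS}+\beta\Pi$ for some $\beta\in\mathbb R$ under a technology with supply curve $q$, then $\beta=\beta(G)$ and $q$ is a positive multiple of $q_G$ on $[\phi(0),\bar\nu]$.*

By part (i), every such market maximizes consumer surplus at its own profit level under some technology. The index determines whether the market can lie on the Pareto frontier, or only on the part of the boundary where profit receives a negative weight.

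Part (ii) covers the nondegenerate optimal markets that Kyriazis (2026) computes under his curvature conditions, whenever the minimum-type constraint is slack. Their profiles are continuous by his Proposition A.17. In particular, such a market cannot be optimal for two different weights, even under different costs. The scale of $q$ cannot be identified, since rescaling $q$ rescales both payoffs.

For an illustration, take private values and the equal-revenue market with top atom $e^{-T}$. Here $\phi=0$ and $\sigma$ is constant on $[0,T)$, so the kernel in (5) is $1/\alpha$. Thus $\rho(G)=T$, $\beta(G)=1-T$, and $q_G$ is constant. The revealed technology is a single costless good, and the weight is zero when the atom is $1/e$. This recovers the buyer-optimal market of Condorelli and Szentes (2020).

The technology in (8) need not be smooth. Allowing nonsmooth technologies, however, adds only limit points to the set of efficient markets.

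**Proposition 1 (Smooth technologies).** *Every market that is efficient for some technology is a weak limit of markets that are efficient for smooth technologies.*

## 5 Implications for Demand

The kernel of $K_{1,\tau}$ is at most one, so $\rho(G)\le T$. Hence every admissible market with a top atom of at least $1/e$ is efficient for some technology. The equal-revenue market shows that this constant is sharp under private values. For smaller atoms, the answer depends on the shape of demand.

### 5.1 Pass-through

If virtual value rises with type at rate $k$, a monopolist selling one good passes cost increases through at rate $1/k$. Define
$$L(k)=\int_0^\infty\frac{d\omega}{(1+\omega)(r+\omega)-k\omega}\quad\text{for }0\le k<(1+\sqrt r)^2,$$
and $L(k)=\infty$ for $k\ge(1+\sqrt r)^2$.

**Proposition 2 (A pass-through test).** *Suppose $\nu(\theta)=r\theta$. Let $G$ be admissible and $k\ge0$.*

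*(i) If $\phi-k\theta$ is nondecreasing on $[0,T)$ and $T\le L(k)$, then $G$ is undominated.*

*(ii) If $\phi-k\theta$ is nonincreasing on a subinterval of $[0,T)$ longer than $L(k)$, then $G$ is uniformly dominated.*

Under private values, $L(0)=1$, $L(1)=2\pi/(3\sqrt3)$, $L(2)=\pi/2$, and $L(4)=\infty$. An admissible market whose pass-through never exceeds $1/4$ is therefore undominated. An admissible market that is uniform below its top atom is efficient for some technology exactly when the atom is at least $e^{-\pi/2}\approx0.208$. Thus positive, strictly increasing virtual values and a top atom do not suffice for efficiency.

Part (ii) requires only local knowledge of demand. Under private values, where the density is nonincreasing, the inverse hazard rate falls at rate at most one in the type, so $\phi-2\theta$ is nonincreasing. A market is therefore uniformly dominated if demand is convex on an open price range over which sales fall by a factor greater than $e^{\pi/2}$, whatever its shape elsewhere.

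### 5.2 The upper tail

**Proposition 3 (Concentration near the highest type).** *Maintain Assumption 1 and put $\gamma=1+2\sqrt r$. Every undominated market satisfies*
$$\bar\theta-Q(u)\le\frac{e\gamma\bar\theta}{r}(1-u)^\gamma,\qquad0\le u<1.$$
*If $\nu(\theta)=r\theta$, the exponent cannot be increased: for small $\delta>0$, the atomless market $Q(u)=\bar\theta-\delta(1-u)^\gamma$ is undominated.*

Since $\gamma>1$, every market with a bounded density is uniformly dominated. Under private values, $\gamma=3$. The mass within $\varepsilon$ of the top in an undominated market is then at least of order $\varepsilon^{1/3}$.

**Example 1 (Improving the uniform market).** Take private values on $[0,1]$. Let $G$ be uniform on $[1/2,1]$, so that its virtual values are uniform on $[0,1]$. Let $G'$ be the regular market whose virtual value is uniform on $[0,1]$ with probability $0.9$ and equals one otherwise. Under every technology, moving from $G$ to $G'$ multiplies profit by at least $1.1$ and consumer surplus by at least $1.048$.

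To verify this, put $S(z)=e^{-t_z}$, which is $1-z$ under $G$ and $1-0.9z$ under $G'$. By (4), $\sigma(t)=\int_{\phi(t)}^1S$. For the supply curve $\mathbf 1_{\{z\ge c\}}$, equation (3) then gives
$$\Pi=\int_c^1S(z)\,dz,\qquad\mathrm{CS}=\int_c^1S(z)\log\frac{S(c)}{S(z)}\,dz.$$
Profit rises from $0.5(1-c)^2$ to $0.45(1-c)^2+0.1(1-c)$. Consumer surplus is multiplied by $0.9f(w)$, where
$$w=\frac{0.1}{1-0.9c}\ge0.1,\qquad f(w)=\frac4{(1-w)^2}\int_w^1(-s\log s)\,ds.$$
The number $f(w)$ is the mean of the increasing function $-2s\log s/(1-s)$ over $[w,1]$, with weights proportional to $1-s$. Hence $0.9f(w)\ge0.9f(0.1)>1.048$.

## 6 Conclusion

Given the type-dependent component of cost, the distribution of buyers determines whether a market can be efficient under screening. If a market with a top atom fails the test, it can be improved with no knowledge of the cost of quality. If it passes, some technology makes it efficient, so any case for a Pareto-improving reform must use information about cost. We have assumed that composition can be changed freely. The corresponding test when reforms must preserve the mean type, as in information design, remains open.

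# Appendix

## A The Operator

We use two classical results. The first is Jentzsch's theorem (Schaefer, 1974, Theorem V.6.6). If an integral operator on $L^2$ of a bounded interval has a bounded, almost everywhere positive kernel, then its spectral radius is a positive simple eigenvalue with an almost everywhere positive eigenfunction. The same holds for the adjoint. The second is that the spectral radius is norm-continuous on compact operators (Newburgh, 1951).

**Lemma A.1 (Comparison of spectral radii).** *Let $G$ be admissible with $T>0$.*

*(i) Let $b\ge0$ be nonzero. If $K_{\alpha,\tau}b\ge\lambda b$, then $\rho_{\alpha,\tau}\ge\lambda$, strictly unless $K_{\alpha,\tau}b=\lambda b$. The same holds with both inequalities reversed.*

*(ii) $\rho_{\alpha,\tau}$ is continuous, strictly increasing in $\tau$, and strictly decreasing in $\alpha$.*

*(iii) If $T<\infty$, a unique $\alpha(G)>0$ solves $\rho_{\alpha,T}=1$. Moreover, $\alpha(G)\le1$ if and only if $\rho(G)\le1$.*

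*Proof.* The kernel in (5) is bounded and positive. Part (i) follows by integrating against the positive eigenfunction of the adjoint.

For monotonicity in $\tau$, extend the eigenfunction by zero to a longer interval and apply (i). For monotonicity in $\alpha$, note that the kernel strictly decreases in $\alpha$ and apply (i) again. The kernels, extended by zero, vary continuously in $L^2$ by dominated convergence. This gives continuity.

As $\alpha\downarrow0$, the operator $\alpha K_{\alpha,T}$ converges in norm to $b\mapsto\nu'\int_0^Tb$, whose spectral radius is $\int_0^T\nu'>0$. Hence $\rho_{\alpha,T}\to\infty$. As $\alpha\to\infty$, the operator $K_{\alpha,T}$ converges to a Volterra operator, whose spectral radius is zero. Part (iii) now follows from (ii), which also gives $\rho(G)=\rho_{1,T}$. ∎

**Lemma A.2 (The differential test).** *Let $(B,N)$ solve (7), and let $0<\tau<T$. Then $\rho_{1,\tau}\le1$ if and only if $N>0$ on $[0,\tau)$.*

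*Proof.* Put $b=B'$, which is positive until $N$ first vanishes. Since $N(t)=N(\tau)+\int_t^\tau\sigma b$, we have
$$b=K_{1,\tau}b+\nu'N(\tau)/\sigma\quad\text{on }(0,\tau).$$
If $N>0$ on $[0,\tau)$, then $K_{1,\tau}b\le b$, so $\rho_{1,\tau}\le1$. If $N$ first vanishes at $\tau_0<\tau$, the same identity at $\tau_0$ gives $1=\rho_{1,\tau_0}<\rho_{1,\tau}$. ∎

These proofs use no property of $\sigma$ other than positivity and monotonicity.

## B Uniform Improvements

**Lemma B.1 (Thinning a market).** *Let $G$ be admissible and $0<\tau<T$. Let $v$ be bounded and measurable and vanish outside $(0,\tau)$, and put $h(t)=\int_0^tv$. Write $Kv=K_{1,\tau}v$ on $(0,\tau)$ and $Kv=h(\tau)$ on $[\tau,\infty)$. For small $|\varepsilon|$, the identity*
$$\phi_\varepsilon(t-\varepsilon h(t))=\phi(t)$$
*defines a profile. Under every technology,*
$$\mathrm{CS}(\phi_\varepsilon)=\int_0^Te^{-t}g\,q(\phi)\,[1+\varepsilon(Kv-v)+O(\varepsilon^2)]\,dt,\tag{B.1}$$
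$$\Pi(\phi_\varepsilon)=\int_0^\infty e^{-t+\varepsilon h}(1-\varepsilon v)\pi(\phi)\,dt=\int_0^{\bar\nu}e^{-t_z+\varepsilon h(t_z)}q(z)\,dz.\tag{B.2}$$
*The remainder is uniform in $t$ and independent of the technology. The lowest type changes by $O(\varepsilon)$. If $\varepsilon v\ge0$, the type at every rank weakly rises.*

*Proof.* For small $|\varepsilon|$, the map $t\mapsto t-\varepsilon h(t)$ is an increasing bi-Lipschitz bijection of $[0,\infty)$. Changing variables in (3) gives (B.2). If $\varepsilon v\ge0$, then $\phi_\varepsilon\ge\phi$, and (R1) orders the types.

Let $\theta_\varepsilon(t)$ be the new type at log rank $t-\varepsilon h(t)$, and put $\Delta=\theta_\varepsilon-\theta$. Beyond $\tau$ the profile is only translated, so $\Delta=0$ there. On $[0,\tau]$, equation (2) gives
$$\Delta'=(1-\varepsilon v)[\nu(\theta_\varepsilon)-\nu(\theta)]-\varepsilon vg.$$
Gronwall's inequality yields $\Delta=O(\varepsilon)$. Hence $\Delta'=\nu'\Delta-\varepsilon vg+O(\varepsilon^2)$, and
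$$\Delta(t)=\varepsilon g(t)\int_t^\tau\frac{\sigma(s)}{\sigma(t)}v(s)\,ds+O(\varepsilon^2).$$
After the change of variables, the integrand of consumer surplus is
$$e^{-t+\varepsilon h}(1-\varepsilon v)[\nu(\theta_\varepsilon)-\phi]\,q(\phi).$$
Expanding, and using $g\ge\sigma(\tau)>0$ on $[0,\tau]$, proves (B.1). ∎

**Proof of Theorem 1(iii).** Choose $\tau<T$ with $\rho_{1,\tau}>1$, and let $v$ be the positive eigenfunction. The kernel lies between $r\sigma(\tau)/\sigma(0)$ and one, so $v$ is bounded and bounded away from zero on $(0,\tau)$. The function $Kv-v$ equals $(\rho_{1,\tau}-1)v$ before $\tau$ and $h(\tau)$ afterward. It therefore has a positive lower bound. For a small $\varepsilon>0$, the profile $\phi_\varepsilon$ is feasible and weakly raises all types. By (B.1), it multiplies consumer surplus by at least a constant greater than one, under every technology.

Both $e^{\varepsilon h(t_z)}$ and $q(z)$ are nondecreasing in $z$. Chebyshev's integral inequality and (B.2) give
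$$\frac{\Pi(\phi_\varepsilon)}{\Pi(\phi)}\ge\frac{\int_0^{\bar\nu}e^{-t_z+\varepsilon h(t_z)}\,dz}{\int_0^{\bar\nu}e^{-t_z}\,dz}>1.$$
The last inequality holds because $t_z>0$ for $z\in(\phi(0),\bar\nu)$. This bound is also independent of the technology. ∎

**Lemma B.2 (Inadmissible markets).** *Every market that is not admissible is uniformly dominated.*

*Proof.* Let $\phi$ and $\theta$ be the profile and type path of the regularization of $G$. There are three cases.

*1. The profile has a limit $c<\bar\nu$.* Let $\phi_n$ equal $\phi$ on $[0,n)$, $c$ on $[n,n+1)$, and $\bar\nu$ afterward. Types weakly rise. Profit strictly rises under every technology, because $\pi(\bar\nu)>\pi(c)$.

On $[0,n)$, quality is unchanged and $g$ weakly rises. The contribution of $[n,\infty)$ to consumer surplus was at most $q(c)e^{-n}[\theta(\infty)-\theta(n)]$. By (4), the new inverse hazard rate is at least $e^{-1}(\bar\nu-c)$ on $[n,n+1)$. The new contribution is thus at least $q(c)e^{-n-2}(\bar\nu-c)$. It suffices to choose $n$ with $\theta(\infty)-\theta(n)\le e^{-2}(\bar\nu-c)$.

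*2. The limit is $\bar\nu$, and $\phi_G$ is negative exactly on $[0,t_0)$ with $t_0>0$.* The profile $\phi(t_0+\cdot)$ has type path $\theta(t_0+\cdot)$ and is feasible. By (1) and (R2), its consumer surplus is at least $e^{t_0}\mathrm{CS}(G)$. Its profit is $e^{t_0}\Pi(G)$, and $\Pi(G)>0$ under every technology because $\phi\to\bar\nu$.

*3. The limit is $\bar\nu$, $\phi_G\ge0$, and $G$ is irregular.* The function $R_G-\widehat R_G$ is lower semicontinuous, so it is positive on an open interval of ranks. There $R_G$ is affine, so $\phi$ equals a constant $c$. On that interval the regularized quantile $\widetilde Q$ satisfies
$$(1-u)\widetilde Q(u)=R_G(u)+\int_u^1m(\widetilde Q)>\widehat R_G(u)+\int_u^1m(Q)=(1-u)Q(u).$$
Hence $\mathrm{CS}(\phi)\ge\mathrm{CS}(G)+\kappa q(c)$ for some $\kappa>0$ independent of the technology. Also $g>0$ almost everywhere on the interval, so it lies below $T$.

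Choose log ranks $t_0<t_1$ inside the interval. Apply Lemma B.1 to the regularization, with $\tau=t_1$, $v=\mathbf 1_{(t_0,t_1)}$, and $\varepsilon>0$. By (B.2), profit strictly rises under every technology. In (B.1), the integrand weakly rises beyond $t_1$, while $q(\phi)\le q(c)$ before $t_1$. The loss is therefore at most $M\varepsilon q(c)$, with $M>0$ independent of the technology. Any sufficiently small $\varepsilon<\kappa/M$ gives a dominating market. ∎

**Lemma B.3 (Necessity of a top atom).** *An admissible market with $T=\infty$ is not efficient for any technology.*

*Proof.* Fix a technology and raise $\phi$ to $\bar\nu$ on $[n,\infty)$. Profit weakly rises. Put $\Delta_n=\bar\theta-\theta(n)>0$. The loss of consumer surplus on $[n,\infty)$ is at most $\bar xe^{-n}\Delta_n$.

On $[0,n]$, the increase $\eta\ge0$ in the type satisfies $\eta'=\nu(\theta+\eta)-\nu(\theta)\le\eta$ and $\eta(n)=\Delta_n$. Hence $\eta(t)\ge e^{t-n}\Delta_n$. Since $g$ rises by at least $r\eta$, the gain is at least $re^{-n}\Delta_n\int_0^nq(\phi)\,dt$. Because $q(\phi(t))\to\bar x$, the gain exceeds the loss for large $n$. ∎

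## C Rationalization and Identification

### C.1 A sufficient condition for global optimality

To treat markets without a top atom, the next lemma allows $q$ to be unbounded. In that case $\mathrm{CS}$ is defined by (1), with ranks at which $\phi_G=\bar\nu$ contributing zero.

**Lemma C.1 (Verification).** *Let $G$ be admissible with $T>0$. Let $\alpha>0$ and $\beta=1-\alpha$. Let $q$ vanish below $\phi(0)$ and be positive, nondecreasing, and locally Lipschitz on $[\phi(0),\bar\nu)$. Suppose that*
$$B'=m'B+\nu'q(\phi),\qquad B(0)=0,\tag{C.1}$$
$$[y(t_z)-z]\,q'(z)=\alpha q(z)-B(t_z)\quad\text{for almost every }z\in(\phi(0),\bar\nu).\tag{C.2}$$
*Suppose also that either (a) $T<\infty$ and $q$ is bounded, or (b) $T=\infty$, $\beta=0$, and $q(\phi)\ge B$. Then $G$ is the unique maximizer of $J=\mathrm{CS}+\beta\Pi$ among all markets.*

*Proof. 1. A pointwise inequality.* For $t<T$ and $0\le z<\bar\nu$, define
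$$F(t,z)=[y(t)-z][q(z)-B(t)]+\beta\pi(z).$$
In case (a), extend $F$ by continuity to $t=T$ and $z=\bar\nu$. By (C.2), for almost every $z>\phi(0)$,
$$F_z(t,z)=[y(t)-y(t_z)]\,q'(z)+B(t)-B(t_z).$$
Since $y$ and $B$ are strictly increasing, this has the sign of $t-t_z$. For $z<\phi(0)$, we have
$$F(t,z)\le-[y(t)-\phi(0)]B(t)<F(t,\phi(0)).$$
Thus the maximizers of $F(t,\cdot)$ are exactly the points of $[\phi(t-),\phi(t)]$, where $\phi(0-)=\phi(0)$.

Put $W(t)=F(t,\phi(t))=\max_zF(t,z)$. This function is locally Lipschitz on $[0,T)$. The envelope theorem and (C.1) give
$$W'=\nu'g\,[q(\phi)-B]-gB'=-gB\quad\text{almost everywhere}.$$
In case (a), $W(T-)=F(T,\bar\nu)=\beta\pi(\bar\nu)$. In case (b), $W\ge0$.

Let $\ell=\theta(0)$. Define $\widehat B=0$ on $[0,\ell]$ and $\widehat B(\theta(t))=B(t)$ for $t<T$. Put
$$V(\vartheta)=W(0)-\int_0^\vartheta\widehat B.$$
By (2), $V(\theta(t))=W(t)$, and $V(\bar\theta)=W(T-)$ is finite. For all $0\le\vartheta<\bar\theta$ and $0\le z<\bar\nu$,
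$$[\nu(\vartheta)-z][q(z)-\widehat B(\vartheta)]+\beta\pi(z)\le V(\vartheta).\tag{C.3}$$
For $\vartheta\ge\ell$, this is the definition of $W$. For $\vartheta<\ell$, the inequality is strict. Indeed, if $q(z)>0$, the left side is below $F(0,z)$. If $q(z)=0$, it is zero, whereas $W(0)=g(0)q(\phi(0))>0$.

*2. The bound.* Take any profile $\tilde\phi$, with type path $\tilde\theta$ and $\tilde g=\nu(\tilde\theta)-\tilde\phi$. Let $\tilde T\in[0,\infty]$ be the first time at which $\tilde\phi=\bar\nu$. Before $\tilde T$ we have $\tilde\theta<\bar\theta$, since otherwise (2) would carry the path above $\bar\theta$. By (C.3),
$$e^{-t}[\tilde g\,q(\tilde\phi)+\beta\pi(\tilde\phi)]\le-\frac d{dt}\big[e^{-t}V(\tilde\theta(t))\big]$$
almost everywhere before $\tilde T$. After $\tilde T$, the inequality holds with equality in case (a), and it holds in case (b) because $V(\bar\theta)\ge0$. Integration gives
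$$J(\tilde\phi)\le V(\tilde\theta(0))\le W(0).$$
Both inequalities are equalities for $\tilde\phi=\phi$.

*3. Equality among profiles.* Suppose $J(\tilde\phi)=W(0)$. Since $V$ strictly decreases above $\ell$ and (C.3) is strict below $\ell$, we have $\tilde\theta(0)=\ell$. For $t<\tilde T$, write $\tilde\theta(t)=\theta(s(t))$. The function $s$ is locally Lipschitz, and $s(0)=0$.

Equality in (C.3) requires $\tilde\phi(t)\in[\phi(s(t)-),\phi(s(t))]$ almost everywhere. Hence $\tilde\theta'\ge g(s)>0$, and $s$ is strictly increasing. Since $\phi$ has countably many jumps, $\tilde\phi=\phi(s)$ almost everywhere. Equation (2) now gives $s'=1$. Thus $\tilde\theta=\theta$ up to $\tilde T$, which implies $\tilde T=T$ and $\tilde\phi=\phi$.

*4. Arbitrary markets.* Regularization weakly raises $J$, so every market $G'$ satisfies $J(G')\le W(0)$. If equality holds, the regularization of $G'$ is $G$, and the two markets have the same consumer surplus. The integrand for $G'$ in (1) is at most $g\,q(\phi)$, which is positive below $T$. Equality forces the quantiles to agree almost everywhere below $T$. They agree above $T$ by monotonicity. ∎

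### C.2 Constructing the technology

Changing variables in (4) gives $P(\phi(t))=\sigma(t)$ for any admissible market. Since $t_w=t_z$ for $z<w\le\phi(t_z)$,
$$P(z)=\sigma(t_z)+E(t_z)[\phi(t_z)-z]=E(t_z)[y(t_z)-z].$$
Thus $P$ is positive, strictly decreasing, and Lipschitz on $[\phi(0),\bar\nu)$, and
$$-\frac{P'(z)}{P(z)}=\frac1{y(t_z)-z}\quad\text{almost everywhere}.\tag{C.4}$$
Also, $\sigma(s)>P(z)$ exactly when $s<t_z$. The set on which $\sigma(s)=P(z)$ is null for all but countably many $z$.

**Proof of Theorem 2(i).** Write $\alpha=\alpha(G)$ and $B(t)=\int_0^tb$. The function in (8) is positive, nondecreasing, locally Lipschitz, and bounded by $B(T)/\alpha$. Hence $q_G$ is a supply curve. Because $P(\phi(t))=\sigma(t)$, the equation $b=K_{\alpha,T}b$ is (C.1). Differentiating (8) gives, almost everywhere,
$$q_G'(z)=-\frac{P'(z)}{P(z)}\int_{t_z}^T\Big(\frac{\sigma(s)}{P(z)}\Big)^\alpha b(s)\,ds=-\frac{P'(z)}{P(z)}[\alpha q_G(z)-B(t_z)].$$
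By (C.4), this is (C.2). Case (a) of Lemma C.1 proves optimality and uniqueness. Lemma A.1(iii) gives the sign of $\beta(G)$. ∎

**Proof of Theorem 1(i)–(ii).** Necessity follows from part (iii) and Lemmas B.2 and B.3. For sufficiency, let $G$ be admissible with $\rho(G)\le1$.

If $T=0$, then $G=\delta_{\bar\theta}$ uniquely maximizes profit under every technology. If $0<T<\infty$, then by Theorem 2(i), $G$ uniquely maximizes $\mathrm{CS}+\beta(G)\Pi$ under $q_G$, and $\beta(G)\ge0$. In both cases $G$ is efficient for some technology and hence undominated.

It remains to show that $G$ is undominated when $T=\infty$. Let $(B,N)$ solve (7). By Lemma A.2, $N>0$. Define $q=0$ below $\phi(0)$ and
$$q(z)=B(t_z)+\frac{N(t_z)}{P(z)},\qquad\phi(0)\le z<\bar\nu.$$
Integrating the equation for $N$ gives
$$P(z)q(z)=\sigma(0)-\int_0^\infty[\sigma(s)-P(z)]^+B'(s)\,ds.$$
Thus $q$ is locally Lipschitz on $[\phi(0),\bar\nu)$, and $(Pq)'=P'B(t_z)$ almost everywhere. With (C.4), this gives (C.2) for $\alpha=1$ and shows that $q$ is increasing. Evaluating the same identity at $z=\phi(t)$ gives $q(\phi)=B+N/\sigma>B$, so (7) implies (C.1). By case (b) of Lemma C.1, $G$ uniquely maximizes consumer surplus under $q$.

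Suppose $G'$ gives at least as much consumer surplus as $G$ under every technology. Apply this to the supply curves $\min\{q,n\}$, extended continuously to $\bar\nu$, and let $n\to\infty$. By monotone convergence, the comparison holds under $q$. Hence $G'=G$, so $G$ is undominated. ∎

### C.3 Identification

**Proof of Theorem 2(ii).** If $\beta\ge1$, then
$$\mathrm{CS}(G)+\beta\Pi(G)\le\beta[\mathrm{CS}(G)+\Pi(G)]<\beta\pi(\bar\nu),$$
and $\delta_{\bar\theta}$ attains the right side. Hence $\alpha=1-\beta>0$. Put $x=q(\phi)$ and
$$B(s)=\int_0^se^{s-t}\frac{E(s)}{E(t)}\nu'x\,dt,\qquad W(s)=\int_s^\infty e^{s-t}[gx+\beta\pi(\phi)]\,dt.$$
Then $B$ solves (C.1).

Since $\theta(0)>\underline\theta$, the changes in Lemma B.1 are feasible for both signs of $\varepsilon$. Optimality and Fubini's theorem give
$$0=\int_0^\infty e^{-t}[gx(Kv-v)+\beta\pi(\phi)(h-v)]\,dt=\int_0^\tau e^{-s}v\,[W+gB-gx-\beta\pi(\phi)]\,ds.$$
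As $v$ and $\tau<T$ are arbitrary,
$$g(x-B)+\beta\pi(\phi)=W\tag{C.5}$$
almost everywhere on $[0,T)$. By right-continuity, (C.5) holds everywhere on that interval. Since $\phi$ is continuous and $g>0$, it follows that $x$ is continuous there.

The definition of $W$ and (C.5) give $W'=-gB$. All terms in (C.5) are continuous and locally of bounded variation. Differentiate it as an identity of measures, using (C.1), $dg=\nu'g\,dt-d\phi$, and $d\pi(\phi)=x\,d\phi$. The terms in $dt$ cancel, leaving
$$g\,dx=(\alpha x-B)\,d\phi.$$
Since $d\sigma=-\sigma\,d\phi/g$, we obtain
$$d[\sigma^\alpha(\alpha x-B)]=-\sigma^\alpha\,dB.$$
The functions $x$ and $B$ are bounded on $[0,T)$, and continuity of $\phi$ gives $\sigma(T-)=0$. Integrating from $t$ to $T$ yields
$$\alpha x(t)=\int_0^T\min\Big\{1,\frac{\sigma(s)}{\sigma(t)}\Big\}^\alpha B'(s)\,ds.\tag{C.6}$$

Together with (C.1), this says that $B'=K_{\alpha,T}B'$. The function $B'$ is nonnegative, and it is nonzero because $x(T-)=\bar x>0$. By Lemma A.1, $\alpha=\alpha(G)$. Since the eigenvalue is simple, $B'$ is a positive multiple of $b$. Finally, $\phi$ maps $[0,T)$ onto $[\phi(0),\bar\nu)$, so comparing (C.6) with (8) proves the claim about $q$. ∎

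### C.4 Smooth technologies

**Proof of Proposition 1.** The market $\delta_{\bar\theta}$ is efficient for every technology. For any other market that is efficient for some technology, Theorems 1 and 2 show that its profile $\phi$ uniquely maximizes $J=\mathrm{CS}+\beta\Pi$ under $q=q_G$, with $\beta=\beta(G)\ge0$.

The function $q$ is continuous except at $\phi(0)$. Choose uniformly bounded $C^1$ functions $q_n$ on $[0,\bar\nu]$, with $q_n(0)=0$ and $q_n'>0$, that converge to $q$ at every other point. They define smooth technologies, with objectives $J_n$, and $\pi_n\to\pi$ uniformly.

We use Proposition A.6 of Kyriazis (2026). It states that feasible profiles form a compact set in $L^1(du)$, that convergence of profiles implies convergence of types at every rank below one, and that payoffs under a smooth technology are continuous on this set. Let $\phi_n$ have the greatest profit among the profiles that maximize $J_n$. By regularization, its market is efficient for $q_n$.

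Along a subsequence, $\phi_n$ converges in $L^1(du)$ and almost everywhere to a feasible profile $\tilde\phi$. Monotonicity of $q_n$ and right-continuity of $q$ give $\limsup q_n(\phi_n)\le q(\tilde\phi)$ almost everywhere. Put $\phi^\varepsilon=\max\{\phi,\phi(0)+\varepsilon\}$ for small $\varepsilon>0$. By Fatou's lemma and bounded convergence,
$$J(\tilde\phi)\ge\limsup_nJ_n(\phi_n)\ge\lim_nJ_n(\phi^\varepsilon)=J(\phi^\varepsilon).$$
Letting $\varepsilon\downarrow0$ gives $J(\tilde\phi)\ge J(\phi)$, so $\tilde\phi=\phi$. Convergence of the types then gives weak convergence of the markets. ∎

## D Implications for Demand

**Proof of Proposition 2.** First consider the operator $K_{1,\tau}$ with $\sigma(t)$ replaced by $e^{-kt}$. We call it the comparison operator. Its kernel is invariant under translation. In the corresponding system (7), the ratio $\omega=e^{-kt}B/N$ satisfies
$$\omega'=(1+\omega)(r+\omega)-k\omega,\qquad\omega(0)=0.$$
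The first zero of $N$ is the time at which $\omega$ becomes infinite. If $k<(1+\sqrt r)^2$, the right side is positive on $[0,\infty)$, and this time is $L(k)$. Otherwise the right side has a positive root, and $\omega$ stays bounded. By the proof of Lemma A.2, the comparison operator has spectral radius at most one exactly when $\tau\le L(k)$.

By (2) and (4),
$$d(e^{kt}\sigma)=-e^{kt}E\,d(\phi-k\theta).$$
Under (i), we therefore have $\sigma(s)/\sigma(t)\le e^{-k(s-t)}$ for $t<s<T$. The kernel of $K_{1,\tau}$ is at most the comparison kernel. Applying Lemma A.1(i) to the comparison eigenfunction gives $\rho_{1,\tau}\le1$ for all $\tau<T$.

Under (ii), the reverse inequality between kernels holds on a compact subinterval longer than $L(k)$. Extend the comparison eigenfunction on that subinterval by zero. Lemma A.1(i) then gives $\rho(G)>1$. Both conclusions follow from Theorem 1. ∎

**Proof of Proposition 3.** Let $G$ be undominated. It is admissible, and we may assume $T>0$. By Theorem 1 and Lemma A.2, the solution of (7) has $N>0$. Put $D=N/\sigma$ and $W=N/E=gD$.

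Since $d(B+D)=N\,d(1/\sigma)\ge0$, we have $B+D\ge1$. Hence $B'=B+\nu'D\ge r$, and $B(t)\ge rt$. Direct differentiation gives $W'=-gB$. Because $W>0$,
$$W(t)\ge\int_t^TgB\,ds\ge B(t)[\bar\theta-\theta(t)].$$
Moreover, almost everywhere on $(0,T)$,
$$\frac d{dt}\log\frac WB=-1-\frac BD-\nu'\frac DB\le-1-2\sqrt r=-\gamma.$$
Since $W\le W(0)=g(0)\le\bar\theta$, it follows for $1/\gamma\le t<T$ that
$$\bar\theta-\theta(t)\le\frac{W(1/\gamma)}{B(1/\gamma)}e^{1-\gamma t}\le\frac{e\gamma\bar\theta}{r}e^{-\gamma t}.$$
For $t<1/\gamma$ the final expression exceeds $\bar\theta$, and for $t\ge T$ the left side is zero. This proves the bound.

Now let $\nu(\theta)=r\theta$ and $\theta(t)=\bar\theta-\delta e^{-\gamma t}$. By (2), this is the type path of $\phi=\bar\nu-(r+\gamma)(\bar\theta-\theta)$. For small $\delta$, the market is feasible and admissible. Since $r+\gamma=(1+\sqrt r)^2$, Proposition 2(i) shows that it is undominated. ∎
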